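# Information Estimators with Least Bias for Weighted Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hino and Murata estimate the Shannon information content from $n$ weighted observations by using the nearest neighbors whose weights sum to at most $\alpha=M/n$. Their main theorem states the bias for fixed $M$ and proposes a correction. We derive the limiting bias when the weights are random and depend on the data, and show that in general no local correction can remove it. We then determine the least worst-case bias, with its exact leading constant, among all estimators that use the same neighbors and $r$ further ones. When the weights have a bounded moment of order $p>1$, the least bias has order $M^{-(r+1)(p-1)}$, whereas the worst-case bias of the original estimator is never of smaller order than $1/M$. An explicit estimator attains the optimum. If the weights have a moment of order above two, it has the same first-order variance as the original estimator. The bias bound also holds for the resulting entropy estimator.

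Keywords: information estimation, entropy estimation, weighted data, minimax bias

## 1. Introduction

For a probability density function $f$ on $\mathbb R^d$, the Shannon information content at an inspection point $z$ is

$$I_f(z)=-\log f(z).\tag{1}$$

The entropy $H(f)=\int fI_f$, the cross entropy and the Kullback–Leibler divergence are built from averages of this quantity. When estimates of (1) are averaged over many inspection points, their random errors cancel and their bias remains.

This paper concerns a weighted dataset $\mathfrak D=\{(X_i,w_i)\}_{i=1}^n$. Let $(X_i,W_i)$ be independent copies of a pair $(X,W)$ with law $P$, where $X$ has density $g$, $W>0$ and $EW=1$. Put $\bar W=n^{-1}\sum_iW_i$ and $w_i=W_i/(n\bar W)$. Weighted averages $\sum_iw_iG(X_i)$ converge to $\int Gf$, where

$$f(x)=g(x)E[W\mid X=x].\tag{2}$$

This is the density whose information content is to be estimated. The weight need not be a function of the position. For example, an importance weight may be computed from a whole trajectory of which only one state is recorded.

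Let $(k)$ be the index of the $k$-th nearest point to $z$, and let $c_d$ be the volume of the unit ball. Define

$$v_k=nc_d\|X_{(k)}-z\|^d,\qquad \omega_k=nw_{(k)},\qquad \iota_t=\max\{k\ge0:\omega_1+\dots+\omega_k\le t\}.$$

Fix $M=\alpha n<n$ and write $\iota=\iota_M$. The *Quantile Information Estimator* (QIE) of Hino & Murata (2013) is

$$I_\alpha(z;\mathfrak D)=\log(v_{\iota\vee1}/M).\tag{3}$$

The maximum with 1 only covers the case $\iota=0$, where the original is undefined. Their Theorem 2 states that the bias of (3) tends to $\psi(\iota)-\psi(M)$, where $\psi$ is the digamma function, and that subtracting this term gives an asymptotically unbiased estimator. Its proof treats $\iota$ as a constant and does not distinguish $f$ from $g$. Two problems remain.

**Problem 1 (Bias of the QIE).** *Find the limiting bias of (3) for a general joint law of positions and weights.*

**Problem 2 (Least bias).** *Find the smallest limiting bias that can be guaranteed by an estimator using the weights of the $\iota$ nearest neighbors and of $r\ge0$ further neighbors.*

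We solve both. The main result is theorem 3. Suppose, as a special case, that the weights near $z$ have $p$-th moment at most $K$ times their mean, with $p>1$. Then the answer to problem 2 is

$$\frac{2+o(1)}{r+1}\left(\frac{(p-1)^{p-1}}{4p^p}\cdot\frac{K}{M^{p-1}}\right)^{r+1},\qquad M\to\infty.\tag{4}$$

Thus one neighbor beyond the quantile ball squares the order of the bias, and finitely many give any prescribed polynomial order, even when the weights have infinite variance. No smoothness of $f$ or $g$ is needed.

Section 2 reviews earlier work. Section 3 treats the QIE, constructs the new estimator and states its optimality. Section 4 applies it to the entropy, and section 5 concludes. The proofs are in the appendices.

## 2. Related Works on Bias of Information Estimators

For equal weights, a digamma correction removes the limiting bias of nearest neighbor estimators (Kozachenko & Leonenko, 1987; Goria et al., 2005). Later work gives bias expansions and asymptotic normality (Delattre & Fournier, 2017), efficiency (Berrett et al., 2019), and a necessary and sufficient condition for $L^1$ consistency (Devroye & Györfi, 2021). The weights of Berrett et al. are coefficients attached to neighbor ranks, and their observations are unweighted.

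For weighted observations, Ajgl & Šimandl (2011) proposed a nearest neighbor entropy estimator, and Mutti et al. (2021) gave a proof of its asymptotic unbiasedness. In that result the weight is the density ratio at the sample point, so it is a function of the position. The difficulty studied here arises when nearby points have different weights.

Stopping when a sum reaches $M$ also occurs in simulation under a time budget. Meketon & Heidelberger (1982) showed that completing the cycle in progress lowers the bias of a ratio estimator from order $1/M$ to order $1/M^2$. This is the closest precedent for the role of $r$ in (4). Glynn & Heidelberger (1990) expanded the bias of functions of means in the same setting. These results concern particular estimators, and we know of no earlier sharp bound over all estimators. Randomized debiasing (Blanchet & Glynn, 2015) can remove the bias of a function of a mean, but it needs an unbounded number of observations.

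Our construction borrows four ideas:

1. Rejection control (Liu et al., 1998).
2. Unbiased estimation of logarithms and negative powers by inverse binomial sampling (DeGroot, 1959; van Opheusden et al., 2020).
3. Exchangeability of the observations completed within a budget (Pathak, 1976).
4. The link between bias and best polynomial approximation (Paninski, 2003; Jiao et al., 2015; Wu & Yang, 2016).

## 3. Information Estimator

### 3.1. Bias of the Quantile Information Estimator

Let $b(z,\varepsilon)$ be the ball of radius $\varepsilon$ about $z$. We call $z$ *regular* if two conditions hold. First, $z$ is a Lebesgue point of $f$ and $g$, and both are positive there. Second, as $\varepsilon\to0$, the law of $W$ given $X\in b(z,\varepsilon)$ converges weakly to a law $Q=Q_z$ on $(0,\infty)$ with mean $\mu=f(z)/g(z)$.

Almost every $z$ with $f(z)>0$ is regular. This follows from Lebesgue's differentiation theorem, applied to $f$ and to $g(x)E[e^{-kW}\mid X=x]$ for $k=0,1,\dots$. We use the following assumptions.

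- **(A1)** The point $z$ is regular, and $E\log^2(1+\|X\|)<\infty$.
- **(A2)** For some $s>1$, $EW^s<\infty$ and $E[W^s\mid X=x]$ is bounded near $z$.

Let $Y,Y_1,Y_2,\dots$ be independent with law $Q$. Let $T_1<T_2<\cdots$ be the points of an independent Poisson process of rate $g(z)$ on $(0,\infty)$. Put

$$S_k=Y_1+\dots+Y_k,\qquad\kappa_t=\max\{k\ge0:S_k\le t\},\qquad\kappa=\kappa_M.$$

A superscript $\infty$ on a statistic means that $(v_k,\omega_k)$ is replaced by $(T_k,Y_k)$ for every $k$.

**Theorem 1.** *Assume (A1). Suppose that $\Pr(S_k=M)=0$ for all $k$, which excludes at most countably many $M$, or that $W\equiv1$. Then $I_\alpha(z;\mathfrak D)$ converges in distribution to $I_\alpha^\infty=\log(T_{\kappa\vee1}/M)$, and*

$$E[I_\alpha(z;\mathfrak D)]-I_f(z)\ \overset{n\to\infty}{\longrightarrow}\ E\psi(\kappa\vee1)-\log(M/\mu).\tag{5}$$

*The bias of the corrected estimator $I_\alpha+\psi(M)-\psi(\iota\vee1)$ of Hino & Murata tends to $\log\mu+\psi(M)-\log M$.*

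Appendix A contains the proof. The term $\log\mu$ shows that their correction cancels the effect of the weights and targets $g$ instead of $f$. The term $\psi(M)-\log M$ is present even for equal weights. It comes from a factor $e^{\psi(M)}/M$ that appears in the radius used in their proof but not in (3).

The uncorrected QIE is biased even when $Q$ is a point mass. In that case, for $M\ge\mu$, the limit (5) equals $\psi(\lfloor M/\mu\rfloor)-\log(M/\mu)\le-\mu/(2M)$.

### 3.2. Thinned Quantile Information Estimator

We first make problem 2 precise. An estimator is *$r$-local* if it is a function of $n$, of

$$w_{(1)},\dots,w_{(\iota+r)}\quad\text{and}\quad X_{(1)},\dots,X_{(\iota+r+1)},$$

and possibly of independent random numbers. Indices above $n$ are ignored. Both estimators in theorem 1 are $0$-local.

A sequence $\hat I_n$ is *asymptotically uniformly integrable* (AUI) if

$$\lim_{C\to\infty}\limsup_{n\to\infty}E\big[|\hat I_n|;\ |\hat I_n|>C\big]=0.$$

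This excludes estimators whose mean is controlled by events of vanishing probability.

Now fix $r\ge0$, $M>1$, and parameters $B,L>0$ with $B+L\le M$. Put $a(w)=\min(w/B,1)$. Keeping each neighbor with probability $a(\omega_k)$ turns the weights, capped at $B$, into an unweighted sample. Averaging the nearest neighbor estimator over this thinning, and over the orderings of the weights in the ball, motivates

$$J_t=\log\frac{v_{\iota_t+1}}B+\gamma-\int_0^1\frac{1-\prod_{k\le\iota_t}(1-ua(\omega_k))}{u}\,\mathrm du,\qquad J=\int_{M-1}^MJ_t\,\mathrm dt,\tag{6}$$

where $\gamma$ is Euler's constant. The average over $t$ removes the exceptional values of $M$ met in theorem 1.

Define

$$\rho=\frac{E(Y-B)^+}{E\min(Y,B)},\qquad\sigma=\frac{E(Y-M+L)^+}{E\min(Y,B)}.$$

We will see that the limiting bias of $J$ is $\log(1+\rho)$, up to an exponentially small term. To estimate this term, put $\Lambda=(M-L-B)/B$ and

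$$h_1(w)=\frac{(w-B)^+}B,\qquad h_2(w)=\frac{(w-M+L)^+}B,\qquad h_0=\Lambda a-h_1+h_2.$$

Then $0\le h_0\le\Lambda a$, and $h_0(w)=0$ for $w\ge M-L$. Let $\chi(t)=\min\{1,(2-2t/L)^+\}$, and set $\omega_k=0$ for $k>n$. For functions $h^1,\dots,h^j$, define the statistic

$$[h^1,\dots,h^j]=\sum_{i\ge1}\binom{i+j-2}{j-1}\,\chi\Big(\sum_{k<i}\omega_k\Big)\prod_{k<i}\big(1-a(\omega_k)\big)\prod_{l=1}^jh^l(\omega_{i+l-1}).\tag{7}$$

It estimates the product $\prod_l\{Eh^l(Y)/Ea(Y)\}$.

Choose a further parameter $\bar\sigma\in[0,1]$, and let

$$\Theta(y)=\prod_{j=0}^r\Big(y-\bar\sigma\cos^2\frac{(2j+1)\pi}{4(r+1)}\Big).$$

This is the monic Chebyshev polynomial of degree $r+1$ on $[0,\bar\sigma]$, where its maximum modulus is $2(\bar\sigma/4)^{r+1}$. Expand the polynomial

$$F(\zeta_0,\zeta_1,\zeta_2)=\sum_{j=1}^r\frac{(-1)^{j-1}}j\zeta_1^j+\frac{(-1)^r}{r+1}\Big\{(\Lambda-\zeta_0)\sum_{l=0}^r\zeta_1^l\zeta_2^{r-l}+\zeta_2^{r+1}-\Theta(\zeta_2)\Big\}.\tag{8}$$

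Replace each nonconstant monomial $\zeta_{k_1}\cdots\zeta_{k_j}$, written with $k_1\le\dots\le k_j$, by $[h_{k_1},\dots,h_{k_j}]$. Call the result $R$. The *Thinned Quantile Information Estimator* (TQIE) is

$$I_{\rm TQ}(z;\mathfrak D)=J-\max\{-\log n,\min(R,\log n)\}.\tag{9}$$

The purpose of (8) is that every monomial of degree $r+1$ contains $\zeta_0$. Because $h_0$ vanishes on large weights, these monomials can be estimated with only $r$ extra neighbors.

**Theorem 2.** *The TQIE is $r$-local. Under (A1) and (A2) it is AUI and converges in distribution to $I_{\rm TQ}^\infty=J^\infty-R^\infty$. Its bias tends to a number $\beta(Q)$ that depends on $P$ only through $Q$. If $\rho\le1$, then*

$$|\beta(Q)|\le\frac{|\Theta(\sigma)|}{r+1}+\frac{\rho^{r+2}}{r+2}+C_r\frac MB\,e^{-L/(4B)}+\frac{2B}{M-1}\,e^{-(M-1)/(2B)},\tag{10}$$

*where $C_r$ depends only on $r$.*

Appendix B contains the proof.

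### 3.3. Least Attainable Bias

For a class $\mathcal Q$ of weight laws, define

$$\beta_r^*(M;\mathcal Q)=\inf_{\hat I}\ \sup_P\ \limsup_{n\to\infty}\big|E\hat I_n-I_f(z)\big|.$$

The supremum is over all $P$ that satisfy (A1) and (A2) with $Q\in\mathcal Q$. The infimum is over all $r$-local estimators that are AUI under each such $P$.

Let $\phi:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\phi(0+)=0$ and $\phi(\infty)=\infty$. Suppose that $\phi$ is regularly varying with index $q\ge0$, meaning that $\phi(tx)/\phi(t)\to x^q$ as $t\to\infty$. Put

$$\mathcal Q_\phi=\{Q:E[Y\phi(Y)]\le EY<\infty\},\qquad\eta(t)=\sup_{w>t}\frac{1-t/w}{\phi(w)}.$$

**Theorem 3.** *For every $r\ge0$, as $M\to\infty$,*

$$\beta_r^*(M;\mathcal Q_\phi)=\frac{2+o(1)}{r+1}\Big(\frac{\eta(M)}4\Big)^{r+1},\qquad\eta(M)\sim\frac{q^q}{(q+1)^{q+1}\phi(M)},\tag{11}$$

*with $0^0=1$. The lower bound holds without the $o(1)$ whenever $\phi(M)>1$. The upper bound is attained by the TQIE with*

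$$\ell=\log\phi(M),\qquad B=M/\ell^3,\qquad L=M/\ell,\qquad\bar\sigma=\frac{\eta(M-L)}{1-\eta(B)}.$$

*If instead $\ell=\log M$ and $\bar\sigma=0$, the TQIE does not depend on $\phi$, and it is within a factor $2^{2r+1}+o(1)$ of the optimum for every $\phi$ with $q>0$.*

Appendix C contains the proof. The source of the lower bound is that a weight exceeding $M$ never lies inside the quantile ball. An $r$-local estimator therefore sees at most $r$ such weights.

**Example 1 (Moment classes).** *The choice $\phi(w)=w^{p-1}/K$ gives (4). For $p=2$ and $r=0,1,2$, the least biases are asymptotic to*

$$\frac K{8M},\qquad\frac{K^2}{256M^2},\qquad\frac{K^3}{6144M^3}.$$

*The choice $\phi(w)=K^{-1}\log(1+w)$ gives (11) with $\eta(M)\sim K/\log M$.*

The same proof shows that the bias cannot be removed even for bounded weights, although it is then exponentially small.

**Corollary 1.** *Let $\mathcal Q^B$ be the class of all laws on $(0,B]$, let $M>1$, and put $m=\lfloor2M/B\rfloor+r$. Then*

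$$\frac2{m+1}\,8^{-(m+1)}\le\beta_r^*(M;\mathcal Q^B)\le\frac{2B}{M-1}\,e^{-(M-1)/(2B)}.$$

*The lower bound already holds for laws on the two points $B/2$ and $B$.*

Bias reduction often increases the variance. The next result shows that, to first order, it does not do so here.

**Theorem 4.** *Fix $r$ and a law $Q$ with $EY^s<\infty$ for some $s>2$. Let $B=M/\ell^3$ and $L=M/\ell$ with $\ell\asymp\log M$, and let $\bar\sigma\in[0,1]$. Then*

$$\operatorname{Var}I_{\rm TQ}^\infty\big/\operatorname{Var}I_\alpha^\infty\to1\qquad(M\to\infty).$$

This covers both parameter choices of theorem 3 when $q>0$. Appendix D contains the proof.

## 4. Entropy Estimator

Let $\bar{\mathfrak D}_i$ be the dataset with the $i$-th observation removed and the weights renormalized. Following the leave-one-out construction of Hino & Murata (2013), define

$$H_{\rm TQ}(\mathfrak D)=\sum_{i=1}^nw_i\,I_{\rm TQ}(X_i;\bar{\mathfrak D}_i).$$

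**Theorem 5.** *Let $g$ be supported on a compact convex set $\mathcal X$. Suppose that on $\mathcal X$ the functions $g$ and $E[W\mid X=x]$ are bounded away from zero, and that $g$ and $E[W^s\mid X=x]$ are bounded for some $s>1$. Then, for fixed parameters,*

$$H_{\rm TQ}(\mathfrak D)-H(f)\ \overset{n\to\infty}{\longrightarrow}\ \int f(z)\beta(Q_z)\,\mathrm dz\quad\text{in probability.}$$

Appendix E contains the proof. If $Q_z\in\mathcal Q_\phi$ for almost every $z$ and the parameters are the optimal ones of theorem 3, the whole limiting error of the entropy estimate is therefore at most the quantity in (11).

## 5. Conclusion

We found the limiting bias of the QIE for general weights, and showed that no local correction can remove it for all weight laws. We determined the least worst-case bias, including its leading constant, for every number of extra neighbors and every regularly varying moment condition of the form in section 3.3. The TQIE attains it.

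As in the theorem of Hino & Murata, the limit $n\to\infty$ is taken with $M$ fixed. Rates in $n$ would need smoothness assumptions and are not given. The lower bound concerns estimation at a point, and we claim none for the entropy. For bounded weights, the exact constant in the exponent remains open.

## Appendix A. Proof of theorem 1

In this appendix, $c$ and $C$ are positive constants that do not depend on $n$, $t$ or $i$. Let $N(t)=\#\{k:v_k\le t\}$.

**Lemma 1.** *Assume (A1).*

*(a) For each $k$, $(v_i,\omega_i)_{i\le k}$ converges in distribution to $(T_i,Y_i)_{i\le k}$.*

*(b) The sequence $|\log v_1|+|\log v_{\iota+1}|+\log(1+\iota)$ is AUI.*

*(c) For every sufficiently small $c_0>0$ and every fixed $j\ge0$,*

$$\Pr\big(N(c_0n)\le\iota+j,\ \bar W\le2\big)\le Ce^{-cn},\qquad\Pr(\iota\ge i,\ \bar W\le2)\le Ce^{-ci}.$$

*Proof.* We use the Poisson limit theorem: if $n\Pr(\xi_n\in\cdot)$ converges vaguely to a Radon measure, then the point process of $n$ independent copies of $\xi_n$ converges to the Poisson process with that intensity (Resnick, 1987, Proposition 3.21). Take $\xi_n=(nc_d\|X-z\|^d,W)$ in $[0,\infty)\times[0,\infty]$. By regularity, the intensity is $g(z)\,\mathrm dt\otimes Q$. The first $k$ points are an almost surely continuous function of the limit process, and $\bar W\to1$. This proves (a).

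Choose $\delta>0$ with $Q((\delta,\infty))>0$, and let $N'(t)=\#\{k:v_k\le t,\ W_{(k)}>\delta\}$. Both $N(t)$ and $N'(t)$ are binomial. Regularity gives constants $c_0,c_1,c_2>0$ such that

$$EN'(t)\ge c_1t\quad(t\le c_0n),\qquad EN(t)\le c_2t\quad(t>0).\tag{A.1}$$

The first $\iota$ values $W_{(k)}$ sum to at most $M\bar W$. Hence $N(t)\le\iota+j$ implies $N'(t)\le M\bar W/\delta+j$. By Chernoff's bound, for $t\le c_0n$,

$$\Pr\big(N(t)\le\iota+j,\ \bar W\le2\big)\le Ce^{-ct}.\tag{A.2}$$

Using Markov's inequality for $\bar W$ as well, we obtain for $t\le c_0n$

$$\Pr(v_{\iota+1}>t)=\Pr(N(t)\le\iota)\le e^{-c_1t/8}+\Pr\Big(\bar W\ge\frac{c_1\delta t}{2M}\Big)\le\frac Ct.\tag{A.3}$$

The event $\{\iota\ge i\}$ is contained in $\{N(t)\le\iota\}\cup\{N(t)>i\}$. For $i\le n$, take $t=i\min\{c_0,1/(2c_2)\}$, so that $\Pr(N(t)>i)\le e^{-i/6}$. Then (A.2) gives (c), and (A.3) gives $\Pr(\iota\ge i)\le C/i$.

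We also have $\Pr(v_1\le t)\le c_2t$. Consequently $\log(1+\iota)$, $(\log v_1)^-$ and $(\log v_{\iota+1})^+1\{v_{\iota+1}\le c_0n\}$ are bounded in $L^2$.

It remains to treat the event $\{v_{\iota+1}>c_0n\}$, which has probability $O(1/n)$. We have

$$(\log v_{\iota+1})^+\le C\big(\log n+\max_i\log(1+\|X_i\|)\big).$$

The right side has second moment $o(n)$, because the expected maximum of $n$ copies of an integrable variable is $o(n)$. By the Cauchy–Schwarz inequality this event contributes $o(1)$. Since $v_1\le v_{\iota+1}$, (b) follows. ∎

By Skorokhod's representation theorem, we may identify limits in distribution by assuming that $(v_k,\omega_k)\to(T_k,Y_k)$ almost surely for all $k$. Under either hypothesis of theorem 1, we then have $\iota=\kappa$ for all large $n$. Thus $I_\alpha\to I_\alpha^\infty$ and $\psi(\iota\vee1)\to\psi(\kappa\vee1)$. The means converge by lemma 1(b). Both bias formulas now follow from $E\log T_k=\psi(k)-\log g(z)$, the independence of $\kappa$ and $(T_k)$, and $f(z)=g(z)\mu$. ∎

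## Appendix B. Proof of theorem 2

*Step 1: locality.* A nonzero term of (7) has $\sum_{k<i}\omega_k<L$, and hence $i\le\iota+1$. If $j\le r$, it involves only weights with index at most $\iota+r$.

If $j=r+1$, then $h^1=h_0$. A nonzero term then also has $\omega_i<M-L$, and hence $i\le\iota$. Again only indices up to $\iota+r$ occur. Since $J$ is $0$-local, the TQIE is $r$-local.

*Step 2: passage to the limit.* The inner integral in (6) lies between $0$ and $\sum_{k\le\iota_t}a(\omega_k)\le M/B$. Therefore

$$|J_t|\le|\log v_1|+|\log v_{\iota+1}|+C,$$

and $J$ is AUI by lemma 1(b).

In the Skorokhod representation, $\iota$ stays bounded along almost every sample path, and $J_t\to J_t^\infty$ for each $t\notin\{S_1,S_2,\dots\}$. Bounded convergence in $t$ gives $J\to J^\infty$. Also $R\to R^\infty$, since (7) has a bounded number of nonzero terms and each is continuous.

We next show that the clipped version of $R$ in (9) is AUI. We may assume $s\le2$ in (A2). Take $c_0$ so small that the ball of volume $c_0$ about $z$ lies in the neighborhood in (A2). Let

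$$G=\{1/2\le\bar W\le2,\ N(c_0n)>\iota+r\}.$$

Independent centered variables satisfy $E|\sum_iZ_i|^s\le2\sum_iE|Z_i|^s$ for $1\le s\le2$ (von Bahr & Esseen, 1965). With lemma 1(c), this gives $\Pr(G^c)=O(n^{1-s})$. The clipped statistic thus contributes $O(n^{1-s}\log n)$ on $G^c$.

On $G$, step 1 and the bounds $h_k(w)\le Cw$ give

$$|R|\le C+C\sum_{i\ge1}i^r\,1\{i\le\iota+1\}\,V_i,\qquad V_i=\prod_{l=i}^{\min(i+r,n)}\big(1+W_{(l)}1\{v_l\le c_0n\}\big).$$

Given the positions, the $W_{(l)}$ are independent, so $\|V_i\|_s\le C$ by (A2). For $1<s'<s$, Hölder's inequality and lemma 1(c) yield

$$\|R1_G\|_{s'}\le C+C\sum_ii^re^{-ci}<\infty.$$

Hence the TQIE is AUI, and its bias tends to $EJ^\infty-ER^\infty-I_f(z)$.

*Step 3: the mean of $J^\infty$.* Put $\bar a=Ea(Y)$ and $\Pi_j=\prod_{i\le j}(1-a(Y_i))$. We need the inequalities

$$(1-a(w))e^{w/(2B)}\le1-\frac{a(w)}2,\qquad w(1-a(w))e^{w/(2B)}\le Ba(w).\tag{B.1}$$

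Both are trivial for $w\ge B$. For $x=w/B<1$, they follow from $1-x\le(1-x/2)^2\le(1-x/2)e^{-x/2}$.

Let $H_k=\sum_{j\le k}1/j=\int_0^1(1-(1-u)^k)\,\mathrm du/u$. For numbers $a_1,\dots,a_k$, write $1-ua_i=(1-u)+u(1-a_i)$, expand the product and evaluate the beta integrals. This gives

$$H_k-\int_0^1\frac{1-\prod_{i\le k}(1-ua_i)}u\,\mathrm du=\sum_{j=1}^k\frac1j\binom kj^{-1}\sum_{\substack{A\subset\{1,\dots,k\}\\|A|=j}}\ \prod_{i\in A}(1-a_i).$$

The event $\{\kappa_t=k\}$ is invariant under permutations of $Y_1,\dots,Y_k$. With $a_i=a(Y_i)$, each product over $A$ therefore has the same expectation on this event as $\Pi_j$. Since $E\log T_{k+1}=H_k-\gamma-\log g(z)$, summing over $k$ gives

$$EJ_t^\infty=-\log(g(z)B)+\sum_{j\ge1}\frac1jE[\Pi_j;\ S_j\le t].$$

Without the restriction $S_j\le t$, the series equals $\sum_j(1-\bar a)^j/j=-\log\bar a$. By (B.1), the omitted terms satisfy

$$\frac1jE[\Pi_j;\ S_j>t]\le\frac{e^{-t/(2B)}}{jt}E\big[S_j\Pi_je^{S_j/(2B)}\big]\le\frac{B\bar a}t\,e^{-t/(2B)}\Big(1-\frac{\bar a}2\Big)^{j-1}.$$

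Sum over $j$ and use $f(z)=g(z)B\bar a(1+\rho)$. The result is

$$\big|EJ_t^\infty-I_f(z)-\log(1+\rho)\big|\le\frac{2B}t\,e^{-t/(2B)}.\tag{B.2}$$

The difference $EJ_t^\infty-I_f(z)$ depends only on $Q$, and so does $ER^\infty$.

*Step 4: the mean of $R^\infty$.* By independence,

$$E[h^1,\dots,h^j]^\infty=\lambda_j\prod_{l=1}^j\frac{Eh^l(Y)}{\bar a},\qquad\lambda_j=\bar a^{\,j}\sum_{i\ge1}\binom{i+j-2}{j-1}E[\chi(S_{i-1})\Pi_{i-1}].$$

We have $\sum_{i\ge1}\binom{i+j-2}{j-1}x^{i-1}=(1-x)^{-j}$ and $0\le1-\chi(t)\le e^{(t-L/2)/(2B)}$. Together with (B.1), these give

$$0\le1-\lambda_j\le2^je^{-L/(4B)}.$$

The ratios $Eh_k(Y)/\bar a$ for $k=0,1,2$ are $\tau=\Lambda-\rho+\sigma\in[0,\Lambda]$, $\rho$ and $\sigma$. When $\sigma\le\rho\le1$, the absolute values of the terms of $F(\tau,\rho,\sigma)$ sum to at most $C_r(1+\Lambda)\le C_rM/B$. After enlarging $C_r$,

$$|ER^\infty-F(\tau,\rho,\sigma)|\le C_r\frac MB\,e^{-L/(4B)}.\tag{B.3}$$

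Since $(\Lambda-\tau)\sum_l\rho^l\sigma^{r-l}=\rho^{r+1}-\sigma^{r+1}$, we have

$$F(\tau,\rho,\sigma)=\sum_{j=1}^{r+1}\frac{(-1)^{j-1}}j\rho^j-\frac{(-1)^r}{r+1}\Theta(\sigma).$$

The sum on the right differs from $\log(1+\rho)$ by at most $\rho^{r+2}/(r+2)$. Combining this with (B.2) and (B.3) proves (10). ∎

## Appendix C. Proof of theorem 3 and corollary 1

*Upper bound.* We have

$$\phi(t)\eta(t)=\sup_{x>1}\Big(1-\frac1x\Big)\frac{\phi(t)}{\phi(tx)}.$$

For $q>0$, monotonicity makes the convergence $\phi(t)/\phi(tx)\to x^{-q}$ uniform on $[1,\infty)$. The supremum therefore tends to $q^q/(q+1)^{q+1}$. For $q=0$, the supremum is at most 1, and pointwise convergence shows that it tends to 1. This proves the formula for $\eta$ in (11).

By definition, $(w-t)^+\le\eta(t)w\phi(w)$. Every $Q\in\mathcal Q_\phi$ thus satisfies $E(Y-t)^+\le\eta(t)\mu$. For large $M$ it follows that

$$\rho\le\frac{\eta(B)}{1-\eta(B)},\qquad\sigma\le\frac{\eta(M-L)}{1-\eta(B)}.\tag{C.1}$$

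Potter's bound states that $\phi(M)/\phi(B)\le2(M/B)^{q+1}$ whenever $M\ge B$ and $B$ is large enough (Bingham et al., 1987, Theorem 1.5.6). In particular, $\ell=O(\log M)$ and $B\to\infty$. Hence

$$\eta(M)\asymp e^{-\ell},\qquad\eta(B)=O\big(\ell^{3(q+1)}\eta(M)\big),\qquad\bar\sigma\sim\eta(M).$$

The first term of (10) is at most $\frac2{r+1}(\bar\sigma/4)^{r+1}$. The second is $o(\eta(M)^{r+1})$ by (C.1). The last two are $O(\ell^3e^{-\ell^2/4})$, which is also $o(\eta(M)^{r+1})$. These bounds are uniform over $\mathcal Q_\phi$, so the upper bound in (11) follows.

For $\ell=\log M$, $\bar\sigma=0$ and $q>0$, we have $\eta(M)=e^{-(q+o(1))\ell}$, so the last three terms are again negligible. The first is $\sigma^{r+1}/(r+1)\le(1+o(1))\eta(M)^{r+1}/(r+1)$. This gives the factor $2^{2r+1}$.

*Lower bound.* We use a family of laws along which the mean of every local estimator is asymptotically a polynomial.

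**Lemma 2.** *Let $0<y_0<y_1<y_2$ and $0<\epsilon\le1$. Suppose that $\mathcal Q$ contains the laws*

$$Q_u=(1-\epsilon)\delta_{y_0}+\epsilon(1-u)\delta_{y_1}+\epsilon u\delta_{y_2},\qquad0\le u\le1.$$

*Let $\mu_u$ be the mean of $Q_u$, and put $m=\lfloor M/y_1\rfloor+r$. Then*

$$\beta_r^*(M;\mathcal Q)\ge\frac2{m+1}\Big(\frac{\mu_1-\mu_0}{4\mu_1}\Big)^{m+1}.$$

*Proof.* The normalized weights depend on the whole sample through $\bar W$. We first construct joint laws $P_u$ under which the distribution of $\bar W$ does not depend on $u$.

Take disjoint balls $U,U',U''$ of unit volume, with $U$ centered at $z$. Choose $\nu\in(0,1/2)$ so small that $y_3=(1-2\nu\mu_{1/2})/(1-2\nu)$ is positive. Under $P_u$, select $U$, $U'$ or $U''$ with probabilities $\nu$, $\nu$ and $1-2\nu$. Draw $X$ uniformly from the selected ball. Independently, draw $W$ from $Q_u$, $Q_{1-u}$ or $\delta_{y_3}$, respectively. Then $EW=1$, assumptions (A1) and (A2) hold, and $I_f(z)=-\log(\nu\mu_u)$.

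Give an observation type 3 if it lies in $U''$, and otherwise type $j$ if $W=y_j$. The vector $\mathbf n=(n_0,\dots,n_3)$ of type counts determines $\bar W$. It is multinomial with probabilities

$$(p_0,p_1,p_2,p_3)=\big(2\nu(1-\epsilon),\ \nu\epsilon,\ \nu\epsilon,\ 1-2\nu\big),$$

which do not depend on $u$. Given the types, the positions are independent. On $U$, a point of type $j\le2$ with $p_j>0$ has the constant density $g_j=\nu Q_u(\{y_j\})/p_j$. Set $g_j=0$ for the other types.

Fix $\theta>1$ with $\lfloor\theta M/y_1\rfloor=\lfloor M/y_1\rfloor$, and fix an integer $k>\theta M/\min(y_0,y_3)+r+1$. Let $\Xi_n$ record the types and the rescaled positions $n^{1/d}(X_{(i)}-z)$ of the first $k$ neighbors. On the event $\{\bar W\le\theta\}$, whose probability tends to 1, we have $\iota+r+1\le k$. There, an $r$-local estimator is a function of $\mathbf n$, $\Xi_n$ and its random numbers.

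Consider a configuration $(\xi_i,j_i)_{i\le k}$ with $\|\xi_1\|<\dots<\|\xi_k\|$ and $c_d\|\xi_k\|^d<n$, containing $k_j$ points of type $j$. The conditional density of $\Xi_n$ given $\mathbf n$ at this configuration is

$$\prod_{j=0}^3\frac{n_j!}{(n_j-k_j)!}\Big(\frac{g_j}n\Big)^{k_j}\Big(1-\frac{g_jc_d\|\xi_k\|^d}n\Big)^{n_j-k_j},$$

read as zero if some $k_j>n_j$. As $n_j/n\to p_j$, this tends to zero if $k_3>0$, and otherwise to

$$\nu^ke^{-\nu c_d\|\xi_k\|^d}\prod_{i\le k}Q_u(\{y_{j_i}\}).$$

The limit is a probability density. By Scheffé's lemma and the law of large numbers, the law of $(\mathbf n,\Xi_n)$ is within $o(1)$ in total variation of a product model. In that model the counts, the positions and the weights $Y_1,\dots,Y_k$ are independent. The weights have law $Q_u$, and nothing else depends on $u$.

In the product model, condition on the random numbers, on the positions and on a value of $\mathbf n$ with $\bar W\le\theta$. The estimator is then a function of the string $(Y_1,\dots,Y_{\iota+r})$. At most $\lfloor M/y_1\rfloor$ of the first $\iota$ entries belong to $\{y_1,y_2\}$. We claim that the probability of each string is a polynomial in $u$ of degree at most $m$.

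- If $r\ge1$, then $\iota+r$ is a stopping time. The probability of an attainable string is the product of the $Q_u$-probabilities of its entries. At most $m$ of these depend on $u$, and each does so linearly.
- If $r=0$, there is the further factor $Q_u((M\bar W-S_\iota,\infty))$. It depends on $u$ only if $S_\iota+y_1\le M\bar W$. In that case the string has at most $m-1$ entries in $\{y_1,y_2\}$, and the degree is again at most $m$.

Hence the estimator clipped to $[-C,C]$ has mean $A_{n,C}(u)+o(1)$ for each fixed $u$, where $A_{n,C}$ is a polynomial of degree at most $m$.

Let $u_0,\dots,u_{m+1}$ be the extremal points, in order, of the monic Chebyshev polynomial of degree $m+1$ on $[0,1]$. Let $\Delta h=\sum_jd_jh(u_j)$ be the divided difference at these points. The coefficients $d_j$ alternate in sign. Applying $\Delta$ to that Chebyshev polynomial therefore gives $\sum_j|d_j|=4^{m+1}/2$.

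Since $\Delta A_{n,C}=0$, letting $n\to\infty$ and then $C\to\infty$ shows that $\sum_jd_jE_{P_{u_j}}\hat I_n\to0$ for every AUI estimator. On the other hand, the mean value theorem for divided differences gives, for some $u\in[0,1]$,

$$\Big|\sum_jd_j\log(\nu\mu_{u_j})\Big|=\frac1{m+1}\Big(\frac{\mu_1-\mu_0}{\mu_u}\Big)^{m+1}\ge\frac1{m+1}\Big(\frac{\mu_1-\mu_0}{\mu_1}\Big)^{m+1}.$$

Dividing by $\sum_j|d_j|$ bounds the largest of the $m+2$ limiting absolute biases from below, as claimed. ∎

Now suppose $\phi(M)>1$. Take $M<y_1<y_2$ and $y_0$ with $\phi(y_0)<1$. Define $\epsilon\in(0,1)$ by

$$\epsilon y_2(\phi(y_2)-1)=(1-\epsilon)y_0(1-\phi(y_0)).$$

Since $y_1(\phi(y_1)-1)\le y_2(\phi(y_2)-1)$, every $Q_u$ belongs to $\mathcal Q_\phi$. Moreover $m=r$, and

$$\frac{\mu_1-\mu_0}{\mu_1}=\Big(1-\frac{y_1}{y_2}\Big)\frac{1-\phi(y_0)}{\phi(y_2)-\phi(y_0)}.$$

Let $y_0\downarrow0$ and $y_1\downarrow M$, and take the supremum over $y_2$. Lemma 2 gives $\beta_r^*\ge\frac2{r+1}(\eta(M)/4)^{r+1}$, which completes the proof of theorem 3.

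For the lower bound in corollary 1, use lemma 2 with $\epsilon=1$, $y_1=B/2$ and $y_2=B$. For the upper bound, use the estimator $J$ alone and apply (B.2) with $\rho=0$. ∎

## Appendix D. Proof of theorem 4

All statistics in this appendix are evaluated at $(T_k,Y_k)$, and we omit the superscript $\infty$. The elementary renewal theorem gives $E(\kappa+1)=O(M)$. Since $\operatorname{Var}\log T_k=\psi'(k)\ge1/k$,

$$\operatorname{Var}I_\alpha\ge E\frac1{\kappa+1}\ge\frac cM.$$

It therefore suffices to show that $E(J-I_\alpha)^2$ and $\operatorname{Var}R$ are both $o(1/M)$.

Let $Y^*=\max_{i\le\kappa+1}Y_i$. Wald's identity gives $E(Y^*)^s\le E(\kappa+1)\,EY^s=O(M)$. Hence

$$E(Y^*/M)^2=o(1/M),\qquad\Pr(Y^*>B)=O(\ell^{3s}M^{1-s}).\tag{D.1}$$

*The term $J$.* Let $t\in[M-1,M]$. The difference $J_t-\log(T_{\kappa_t+1}/t)$ is always $O(\ell^3)$. On $\{Y^*\le B\}$, put $a_i=Y_i/B$ and $A=S_{\kappa_t}/B$. Then $t-Y^*\le BA\le t$, and $A\ge\ell^3/2$ for large $M$. Telescoping the product gives

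$$0\le e^{-uA}-\prod_{i\le\kappa_t}(1-ua_i)\le2u^2e^{-uA}\sum_{i\le\kappa_t}a_i^2\qquad(0\le u\le1).$$

Also $\int_0^1(1-e^{-uA})\,\mathrm du/u=\log A+\gamma+O(e^{-A})$. It follows that on this event

$$\big|J_t-\log(T_{\kappa_t+1}/t)\big|\le\log\frac t{BA}+\frac{2\sum_ia_i^2}{A^2}+O(e^{-A})\le C\Big(\frac{Y^*}M+e^{-\ell^3/2}\Big).$$

By (D.1), the mean square of the difference is $o(1/M)$, uniformly in $t$.

Next put $k=\kappa_{M-1}\vee1$ and $k'=\kappa+1$. Then

$$\big|\log(T_{\kappa_t+1}/t)-I_\alpha\big|\le\log(T_{k'}/T_k)+O(1/M).$$

Each $\log(T_{j+1}/T_j)$ is exponential with mean $1/j$. Given the weights, $\log(T_{k'}/T_k)$ thus has mean square at most $2(k'-k)^2/k^2$.

Restarting the walk at the stopping time $\kappa_{M-1}+1$ shows that $k'-k\le2+\kappa'$. Here $\kappa'$ is independent of $k$ and has the law of $\kappa_1$, so its second moment is finite. Moreover $M-1\le2kY^*$, so $Ek^{-2}=o(1/M)$ by (D.1). Hence $E(J-I_\alpha)^2=o(1/M)$.

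*The term $R$.* For a statistic (7) that occurs in $R$, put $\xi_i=\prod_lh^l(Y_{i+l-1})$. Then

$$0\le[h^1,\dots,h^j]\le\sum_ii^{j-1}\Pi_{i-1}\xi_i.$$

The variables $\Pi_{i-1}(\xi_i-E\xi_1)$ are orthogonal when their indices differ by at least $j$. Also $E\Pi_{i-1}^2\le(1-\bar a)^{i-1}$. Splitting $\xi_i$ into its mean and its centered part gives

$$E\big([h^1,\dots,h^j]^2\big)\le C_j\big\{(\bar a^{-j}E\xi_1)^2+\bar a^{\,1-2j}E\xi_1^2\big\}.$$

Here $\bar a\sim\mu/B$. For $h=h_1$ or $h_2$, we have $Eh(Y)/\bar a=O(B^{1-s})$ and $Eh(Y)^2/\bar a^2=O(B^{2-s})$. For $h_0$, these two ratios are $O(\Lambda)$ and $O(\Lambda^2)$.

Every statistic in $R$ that contains $h_1$ or $h_2$ thus has mean square $O(\Lambda^2B^{1-s})$. Its coefficient is $O(\Lambda)=O(\ell^3)$. Since $s>2$, its contribution is $o(1/M)$.

The only other nonconstant term is $[h_0]=\Lambda[a]-[h_1]+[h_2]$, which occurs when $r=0$. We have $[a]=\sum_i\chi(S_{i-1})(\Pi_{i-1}-\Pi_i)$ and $\Pi_i\le e^{-S_i/B}$. Hence $0\le1-[a]\le e^{-L/(2B)}=e^{-\ell^2/2}$. So $\operatorname{Var}R=o(1/M)$ in all cases. ∎

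## Appendix E. Proof of theorem 5

By Hölder's inequality, the assumptions give $\delta,c>0$ with $\Pr(W>\delta\mid X=x)\ge c$ on $\mathcal X$. By convexity, $b(z,\varepsilon)\cap\mathcal X$ has volume at least $c\varepsilon^d$ for all $z\in\mathcal X$ and $\varepsilon\le\operatorname{diam}\mathcal X$. Thus (A.1) holds uniformly in $z\in\mathcal X$, with $c_0$ equal to the volume of a ball of radius $\operatorname{diam}\mathcal X$. For this choice, $v_{\iota+1}\le c_0n$ always holds.

The bounds in lemma 1 and in step 2 of Appendix B now show that $E|I_{\rm TQ}(z;\mathfrak D)|^{s'}$ is bounded uniformly in $z$ and in large $n$, for some $s'\in(1,s)$.

Put $Z_i=W_iI_{\rm TQ}(X_i;\bar{\mathfrak D}_i)$. These variables are exchangeable. They are bounded in $L^{s'}$ because $(X_i,W_i)$ is independent of $\bar{\mathfrak D}_i$.

Condition on the first two observations. Almost surely, $X_1$ and $X_2$ are distinct regular points. The Poisson limit theorem, applied on disjoint neighborhoods of these points, shows that the two rescaled processes converge jointly to independent limits. One fixed additional observation affects neither limit. Hence $(Z_1,Z_2)$ converges in distribution to two independent copies of a variable with mean

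$$E\big[W\{I_f(X)+\beta(Q_X)\}\big]=H(f)+\int f(z)\beta(Q_z)\,\mathrm dz.$$

After clipping the $Z_i$ to $[-C,C]$, the variance of their average therefore tends to zero. The $L^1$ error of clipping is $O(C^{1-s'})$, uniformly in $n$. So $n^{-1}\sum_iZ_i$ converges in probability to the displayed mean. Finally, $H_{\rm TQ}=\bar W^{-1}n^{-1}\sum_iZ_i$ and $\bar W\to1$. ∎

## References

J. Ajgl, M. Šimandl, "Differential entropy estimation by particles," In: *Proceedings of the 18th IFAC World Congress*, 2011.

B. von Bahr, C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *The Annals of Mathematical Statistics*, vol. 36, pp. 299–303, 1965.

T. B. Berrett, R. J. Samworth, M. Yuan, "Efficient multivariate entropy estimation via $k$-nearest neighbour distances," *The Annals of Statistics*, vol. 47, pp. 288–318, 2019.

N. H. Bingham, C. M. Goldie, J. L. Teugels, *Regular Variation.* Cambridge University Press, 1987.

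J. H. Blanchet, P. W. Glynn, "Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization," In: *Proceedings of the Winter Simulation Conference*, 2015.

M. H. DeGroot, "Unbiased sequential estimation for binomial populations," *The Annals of Mathematical Statistics*, vol. 30, pp. 80–101, 1959.

S. Delattre, N. Fournier, "On the Kozachenko–Leonenko entropy estimator," *Journal of Statistical Planning and Inference*, vol. 185, pp. 69–93, 2017.

L. Devroye, L. Györfi, "On the consistency of the Kozachenko–Leonenko entropy estimate," arXiv:2102.12952, 2021.

P. W. Glynn, P. Heidelberger, "Bias properties of budget constrained simulations," *Operations Research*, vol. 38, pp. 801–814, 1990.

M. N. Goria, N. N. Leonenko, V. V. Mergel, P. L. Novi Inverardi, "A new class of random vector entropy estimators and its applications in testing statistical hypotheses," *Journal of Nonparametric Statistics*, vol. 17, pp. 277–297, 2005.

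H. Hino, N. Murata, "Information estimators for weighted observations," *Neural Networks*, vol. 46, pp. 260–275, 2013.

J. Jiao, K. Venkat, Y. Han, T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Transactions on Information Theory*, vol. 61, pp. 2835–2885, 2015.

L. F. Kozachenko, N. N. Leonenko, "Sample estimate of the entropy of a random vector," *Problems of Information Transmission*, vol. 23, pp. 95–101, 1987.

J. S. Liu, R. Chen, W. H. Wong, "Rejection control and sequential importance sampling," *Journal of the American Statistical Association*, vol. 93, pp. 1022–1031, 1998.

M. S. Meketon, P. Heidelberger, "A renewal theoretic approach to bias reduction in regenerative simulations," *Management Science*, vol. 28, pp. 173–181, 1982.

M. Mutti, L. Pratissoli, M. Restelli, "Task-agnostic exploration via policy gradient of a non-parametric state entropy estimate," In: *Proceedings of the AAAI Conference on Artificial Intelligence*, 2021.

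B. van Opheusden, L. Acerbi, W. J. Ma, "Unbiased and efficient log-likelihood estimation with inverse binomial sampling," *PLoS Computational Biology*, vol. 16, 2020.

L. Paninski, "Estimation of entropy and mutual information," *Neural Computation*, vol. 15, pp. 1191–1253, 2003.

P. K. Pathak, "Unbiased estimation in fixed cost sequential sampling schemes," *The Annals of Statistics*, vol. 4, pp. 1012–1017, 1976.

S. I. Resnick, *Extreme Values, Regular Variation, and Point Processes.* Springer, 1987.

Y. Wu, P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Transactions on Information Theory*, vol. 62, pp. 3702–3720, 2016.
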